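# A Letter on the Exact Exponential Rate of the BIBS Gain of Gradient Learning in In-Parameter-Linear Architectures

Claude

*Autonomous unpublished manuscript*

*Abstract* — This letter determines how large the bounded-input bounded-state (BIBS) gain of normalized gradient learning can be when $n$ well-conditioned unit feature vectors are presented in arbitrary order. If their Gram spectrum lies in $[\alpha,\beta]$, with $0<\alpha<1<\beta$, and the learning rate satisfies $0<\mu\le1$, then the worst gain is $\Lambda^{n+o(n)}$, where $\Lambda=(\alpha^{\beta-1}\beta^{1-\alpha})^{-1/(2(\beta-\alpha))}$. This base exceeds 1 however close the features are required to be to orthonormal. For $1<\mu<2$ the base is strictly larger, and its order is $(2-\mu)^{-1/2}$.

## I. Introduction

A learning rule is BIBS stable if bounded data produce bounded weights. Bukovsky et al. [1] studied this property for in-parameter-linear nonlinear neural architectures (IPLNAs), such as polynomial units and kernel filters. They obtained a gain of order $1/(1-q)$ when the local matrix of dynamics satisfies $\|\mathbf A(k)\|\le q<1$. For single-sample learning with two or more weights, however, $\mathbf A(k)$ has the eigenvalue 1. What remains are the non-strict conditions [1, (25), (26)], which give no value for the gain.

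For finitely many feature vectors, the closest earlier results are the following:

- The weights are bounded for every order of presentation [2], [3], and on consistent data their increments are absolutely summable [4]. The explicit recursion in [5] gives a constant whose logarithm is at least quadratic in the number of vectors.
- The recent work [6, App. B.4] bounds path lengths and reachable points in terms of the Gram determinant.
- For uniformly random order and $\mu=1$, the root-mean-square gain is at most $\sqrt{n/\alpha}$ [7]. Batch least squares obeys the same bound.

A determinant bound can be exponential in $n$ even for almost orthonormal features, so one might expect to improve it greatly in that regime. This letter constructs examples showing that its exponential rate cannot be improved on any spectral interval (Theorem 2), and that $\mu=1$ is exactly where the rate changes (Theorem 3). To the author's knowledge, both results are new.

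Vectors and matrices are set in bold, norms are Euclidean or spectral, and $k$ is discrete time.

## II. Background on IPLNAs and the BIBS Gain

An IPLNA has the output $\mathbf w^T\mathbf g(\mathbf x)$, where $\mathbf g$ does not depend on $\mathbf w$. After the feature vector and the label are divided by $\|\mathbf g(\mathbf x)\|$, normalized gradient learning with rate $0<\mu<2$ reads

$$\mathbf w(k+1)=\mathbf A(k)\mathbf w(k)+\mu y(k)\mathbf a(k),\qquad \mathbf A(k)=\mathbf I-\mu\,\mathbf a(k)\mathbf a(k)^T,\qquad\|\mathbf a(k)\|=1.\tag{1}$$

***Definition 1:*** Let $F$ be a linearly independent set of unit vectors. Let $\mathcal R(F)$ be the closure of the set of states of (1) reachable from $\mathbf 0$ with $\mathbf a(k)\in F$ and $|y(k)|\le1$. The *BIBS gain* is $\Gamma_\mu(F)=\sup\{\|\mathbf w\|:\mathbf w\in\mathcal R(F)\}$. For $0<\alpha<1<\beta$, let $\Gamma_{\mu,n}$ be the supremum of $\Gamma_\mu(F)$ over all $n$-element sets whose Gram matrix $\mathbf G$ has spectrum in $[\alpha,\beta]$. □

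Put

$$\Lambda=\Lambda(\alpha,\beta)=\left(\alpha^{\beta-1}\beta^{1-\alpha}\right)^{-\frac1{2(\beta-\alpha)}}>1.\tag{2}$$

The logarithm lies above its chord on $[\alpha,\beta]$, and $\operatorname{tr}\mathbf G=n$. Hence

$$(\det\mathbf G)^{-1/2}\le\Lambda^n.\tag{3}$$

Let $\mathcal S(F)$ be the closure of the set of finite products of the matrices $\mathbf I-\mu\mathbf a\mathbf a^T$, $\mathbf a\in F$, including the empty product. Its elements are contractions that fix $F^\perp$ pointwise and map $\mathcal R(F)$ into itself. It is closed under products and transposition. Three further properties will be used.

- **(P1)** For $E\subseteq F$, the orthogonal projection $\mathbf Q_E$ onto $E^\perp$ lies in $\mathcal S(F)$. Indeed, one sweep through $E$ is a strict contraction on $\operatorname{span}E$, so its powers tend to $\mathbf Q_E$.
- **(P2)** Scaling the labels gives $t\mathcal R(F)\subseteq\mathcal R(F)$ for $|t|\le1$. Sweeps with the labels $\mathbf a^T\mathbf r$ show that every unit vector $\mathbf r\in\operatorname{span}F$ lies in $\mathcal R(F)$.
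- **(P3)** If $E\subseteq F$, $\mathbf w\in\mathcal R(E)$ and $\mathbf w'\in\mathcal R(F)$, then $\mathbf w+\mathbf Q_E\mathbf w'\in\mathcal R(F)$. To see this, apply $\mathbf Q_E$ to $\mathbf w'$ and replay the samples that generate $\mathbf w$.

## III. BIBS Gain of IPLNA Gradient Learning

The upper bound comes first. It uses subset-indexed radii and an invariant region, as in [6]; a related induction over subspaces occurs in [8]. No novelty is claimed for it when $\mu\le1$.

***Theorem 1:*** Let $|F|=n$, $\nu=\max(\mu,1)$, $\vartheta=\nu(2-\nu)$ and $b=\nu/\sqrt\vartheta$. Then

$$\Gamma_\mu(F)\le3bn\,\vartheta^{-n/2}(\det\mathbf G)^{-1/2}.\tag{4}$$

The same bound holds for time-varying rates in $[0,\nu]$. □

***Proof:*** For $S\subseteq F$, let $\Delta_S\le1$ be the volume spanned by $S$, with $\Delta_\emptyset=1$. Put $c_S=3b|S|\vartheta^{-|S|/2}/\Delta_S$. The closed convex set

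$$\mathcal K=\{\mathbf w:\operatorname{dist}(\mathbf w,\operatorname{span}S)^2\le c_F^2-c_S^2\ \text{ for all }S\subseteq F\}$$

contains $\mathbf 0$ and lies in the ball of radius $c_F$. By convexity, it suffices to show that a step of rate $\nu$ preserves $\mathcal K$.

Fix $S$. A step with $\mathbf a\in S$ does not change the distance to $\operatorname{span}S$. For $\mathbf a\notin S$, put $S'=S\cup\{\mathbf a\}$. Let $\mathbf e\in\operatorname{span}S'$ be the unit vector orthogonal to $S$ with $d=\mathbf a^T\mathbf e=\Delta_{S'}/\Delta_S$.

Write $\mathbf w\in\mathcal K$ as $\mathbf v+\mathbf z$, with $\mathbf v\in\operatorname{span}S'$ and $\mathbf z\perp S'$. Put $T=(c_F^2-\|\mathbf z\|^2)^{1/2}$ and $\sigma=d\sqrt\vartheta\le1$. The constraints for $\emptyset$ and $S'$ give

$$\|\mathbf v\|\le T,\qquad\sigma T\ge\sigma c_{S'}\ge c_S+3b.$$

The step fixes $\mathbf z$. Since $\|(\mathbf I-\nu\mathbf a\mathbf a^T)\mathbf e\|^2=1-\sigma^2$, the new $\mathbf e$-coordinate $h$ satisfies $|h|\le\sqrt{1-\sigma^2}\,T+b\sigma$. Therefore

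$$T^2-h^2\ge(\sigma T-b)^2-2b^2\ge c_S^2,$$

which is the constraint for $S$. ∎

***Theorem 2:*** For all $0<\alpha<1<\beta$ and $0<\mu\le1$,

$$\lim_{n\to\infty}\Gamma_{\mu,n}^{1/n}=\Lambda(\alpha,\beta).\tag{5}$$

□

To attain (4), a feature at distance $d$ from the span of its predecessors must multiply the reachable norm by almost $1/d$. A fixed fractional loss per feature would lower the base. The weight vector must therefore be turned toward each new feature almost without loss, using only well-conditioned features.

***Definition 2:*** Fix a unit reference vector $\mathbf r\in\operatorname{span}F$. A unit vector $\mathbf v$ is *$\varepsilon$-linked by $F$* if some $\mathbf M\in\mathcal S(F)$ satisfies $\|\mathbf M\mathbf v-\mathbf r\|\le\varepsilon$ and $\|\mathbf M^T\mathbf r-\mathbf v\|\le\varepsilon$. A plane $\Pi\subseteq\operatorname{span}F$ is $\varepsilon$-linked if all its unit vectors are. For such a plane, consider

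$$\mathbf a=s\mathbf u+d\mathbf e,\qquad\mathbf u\in\Pi,\quad\mathbf e\perp F,\quad\|\mathbf u\|=\|\mathbf e\|=1,\quad s,d>0,\quad s^2+d^2=1.\tag{6}$$

If also $\mathbf r\in\Pi$, then $F\cup\{\mathbf a\}$ is an *$\varepsilon$-extension of $F$ with pivot $d$*. □

Any contraction satisfies $\|\mathbf M^T\mathbf r-\mathbf v\|^2\le2-2\mathbf r^T\mathbf M\mathbf v\le2\|\mathbf M\mathbf v-\mathbf r\|$. Thus, for $\mathbf M\in\mathcal S(F)$ and $\varepsilon\le1$,

$$\|\mathbf M\mathbf v-\mathbf r\|\le\varepsilon^2/2\quad\Longrightarrow\quad\mathbf v\text{ is }\varepsilon\text{-linked by }F.\tag{7}$$

The next two lemmas are proved in the Appendix. They hold for every $0<\mu<2$.

***Lemma 1:*** Let $\Pi$ be $\varepsilon$-linked by $F$, with $0<\varepsilon\le1$, and let $\mathbf a$ be as in (6). Let $\mathbf Q$ be a contraction that acts on $\Pi+\mathbb R\mathbf e$ as $\mathbf I-\mathbf a\mathbf a^T$. If $\rho>0$ and $|h|\le\rho s/d$, then some product $\mathbf M$ of copies of $\mathbf Q$ and elements of $\mathcal S(F)$ satisfies

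$$\|\mathbf M(\rho\mathbf r+h\mathbf e)-\rho_+\mathbf r\|\le5\sqrt\varepsilon\,\rho_+/d^2,\qquad\rho_+=\sqrt{\rho^2+h^2}.\tag{8}$$

□

***Lemma 2:*** Let $\mathbf G_0$ be a symmetric $K\times K$ matrix, $K\ge2$, with unit diagonal and spectrum in $(\alpha,\beta)$. Suppose its Cholesky factor has diagonal $1,d_2,\dots,d_K$, with every $d_J<1$. For each $\varepsilon>0$ and all large $n$, there are $n$ unit vectors with Gram spectrum in $[\alpha,\beta]$ that contain a chain of successive $\varepsilon$-extensions with a common $\mathbf r$. The chain has $m=(1-o(1))n/K$ extensions with pivot $d_J$ for each $J=2,\dots,K$. □

***Proof of Theorem 2:*** The upper bound follows from (3) and (4). The lower bound is proved for every $0<\mu<2$.

*Step 1: multiplying factors.* Let $0<\xi<1$. Call $\Phi>0$ *$\xi$-admissible for $d$* if there is $\varepsilon>0$ with the following property. Whenever $\rho>0$ and

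$$\mathbf w\in\mathcal R(F),\qquad\|\mathbf w-\rho\mathbf r\|\le\xi\rho,\tag{9}$$

every $\varepsilon$-extension $F'$ with pivot $d$ has a point of $\mathcal R(F')$ within $\xi\Phi\rho$ of $\Phi\rho\mathbf r$. By (P2), smaller positive factors are then admissible too.

By (P2), condition (9) holds with $\rho=1$ at the start of the chain in Lemma 2. If $\Phi_J$ is $\xi$-admissible for $d_J$ for each $J$, the gain at the end is at least $(1-\xi)\prod_J\Phi_J^m$. Hence

$$\liminf_{n\to\infty}\Gamma_{\mu,n}^{1/n}\ge(\Phi_2\cdots\Phi_K)^{1/K}.\tag{10}$$

*Step 2: every positive $\Phi<1/d$ is $\xi$-admissible for all small $\xi$.* Assume (9), with $\varepsilon\le\xi<1/2$. Let $H$ be the largest $\mathbf e$-coordinate on the compact set $\mathcal R(F')$. By (P2) and (P3),

$$\mathbf v+h\mathbf e\in\mathcal R(F')\quad\text{for all }\mathbf v\in\mathcal R(F),\ |h|\le H.\tag{11}$$

Since $\mathbf u$ is $\varepsilon$-linked, some $\mathbf v\in\mathcal R(F)$ has $\mathbf u^T\mathbf v\ge(1-2\xi)\rho$. Applying $\mathbf I-\mathbf a\mathbf a^T$ to $-\mathbf v+H\mathbf e$ gives the $\mathbf e$-coordinate $H-d(dH-s\mathbf u^T\mathbf v)$. This cannot exceed $H$, so

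$$H\ge h:=(1-2\xi)\rho s/d.$$

Apply the matrix of Lemma 1 to $\mathbf w+h\mathbf e$. The result lies in $\mathcal R(F')$, within $\xi\rho+5\sqrt\varepsilon\rho_+/d^2$ of $\rho_+\mathbf r$. The ratio $\rho_+/\rho$ exceeds 1 and depends only on $\xi$ and $d$. The error is therefore at most $\xi\rho_+$ once $\varepsilon$ is small in terms of $\xi$ and $d$. Finally, $\rho_+/\rho\to1/d$ as $\xi\to0$.

*Step 3: choosing $\mathbf G_0$.* Steps 1 and 2 give the lower bound $(\det\mathbf G_0)^{-1/(2K)}$. Take $\alpha<\alpha'<1<\beta'<\beta$. Choose $K$ numbers in $[\alpha',\beta']$ with sum $K$, all but at most one being endpoints.

By the Schur–Horn theorem [9], any real list with mean 1 is the spectrum of a real symmetric matrix with unit diagonal. An arbitrarily small symmetric off-diagonal perturbation removes all zeros from the first column, which forces $d_J<1$ for $J\ge2$. Letting $K\to\infty$ and then $(\alpha',\beta')\to(\alpha,\beta)$ makes $(\det\mathbf G_0)^{-1/(2K)}$ tend to $\Lambda$. ∎

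## IV. Connections to Weight Convergence and Larger Learning Rates

**Tab. 1:** Exact base of the worst gain over $n$ unit features, for $0<\mu\le1$

| Constraint on $\mathbf G$ | Base |
|---|---|
| spectrum in $[1-\delta,1+\delta]$, $0<\delta<1$ | $(1-\delta^2)^{-1/4}$ |
| least eigenvalue at least $\alpha$ | $\alpha^{-1/2}$ |
| condition number at most $\kappa$, $\kappa>1$ | $\left(\dfrac{(\kappa-1)\kappa^{1/(\kappa-1)}}{e\ln\kappa}\right)^{1/2}$, the square root of Specht's ratio |

***Corollary:*** The bases in Tab. 1 are exact. They, and (5), also hold for the worst value of $\sum_k\|\mathbf w(k+1)-\mathbf w(k)\|$ with noise-free labels $y(k)=\mathbf a(k)^T\mathbf w_*$ and $\|\mathbf w(0)-\mathbf w_*\|=1$. □

***Proof:*** The first row is a case of (5). For the second, use $\det\mathbf G\ge\alpha^n$ in (4) and let $\beta\to\infty$ in (5). For the third, maximize $\Lambda(\alpha,\kappa\alpha)$; the maximum is at $\alpha=\ln\kappa/(\kappa-1)$.

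The last claim is the duality also used in [6]. For $\mathbf w(0)=\mathbf 0$ and a unit vector $\mathbf v$,

$$\mathbf v^T\mathbf w(k)=\sum_{j<k}\mu y(j)\,\mathbf a(j)^T\mathbf A(j+1)\cdots\mathbf A(k-1)\mathbf v.$$

The maximum over the labels is the length of the noise-free path with initial error $\mathbf v$ and reversed sample order. ∎

***Theorem 3:*** There is $c=c(\alpha,\beta)>0$ such that, for every $1<\mu<2$,

$$\max\left\{\Lambda,\frac c{\sqrt{2-\mu}}\right\}<\liminf_{n\to\infty}\Gamma_{\mu,n}^{1/n}\le\limsup_{n\to\infty}\Gamma_{\mu,n}^{1/n}\le\frac\Lambda{\sqrt{\mu(2-\mu)}}.\tag{12}$$

□

***Proof:*** The upper bound follows from (3) and (4). For the lower bounds, keep the setting of (9) and (11).

*The base exceeds $\Lambda$.* Write $s=\sin\varphi$ and $d=\cos\varphi$. For $0\le\theta\le\varphi$, put

$$\mathbf p_\theta=-\cos(\varphi-\theta)\mathbf u+\sin(\varphi-\theta)\mathbf e.$$

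Move $-\mathbf u$ to $\mathbf r$, then use Lemma 1 and (7). This shows that $\mathbf p_\theta$ is $\varepsilon'$-linked by $F'$, where $\varepsilon'\to0$ as $\varepsilon\to0$. By Step 2, $\mathcal R(F')$ approximates $(\rho/d)\mathbf p_\theta$ with arbitrarily small relative error when $\xi$, and then $\varepsilon$, is small. Moreover,

$$\mathbf e^T(\mathbf I-\mu\mathbf a\mathbf a^T)\mathbf p_\theta=s\cos\theta+(\mu-1)d\sin\theta.$$

Let $t(d)$ be the maximum of this expression over $\theta\in[0,\varphi]$, divided by $d$. The function $t$ is continuous, and $t(d)>s/d$ because $\mu>1$. For any fixed $t'\in(s/d,t(d))$, it follows that $H\ge t'\rho$ when $\xi$ and $\varepsilon$ are small.

Start from $\mathbf w+t'\rho\mathbf e$. Move $\mathbf r$ to $-\mathbf u$, use the identity

$$(\mathbf I-\mathbf a\mathbf a^T)(-\mathbf u+t'\mathbf e)=(d+st')\mathbf p_0,$$

and move $\mathbf p_0$ to $\mathbf r$. With $\Phi=d+st'>1/d$, the result is within $(\xi+\varepsilon+\Phi\varepsilon')\rho$ of $\Phi\rho\mathbf r$. Thus every positive $\Phi<\Phi_*(d):=d+s\,t(d)$ is $\xi$-admissible for all small $\xi$.

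The matrices of Step 3 have $d_J\ge\sqrt\alpha$, and eventually $\prod_Jd_J^{-1/K}\ge\Lambda^{2/3}$. Therefore at least $fK$ pivots lie in $[\sqrt\alpha,\Lambda^{-1/3}]$, where $f=2\ln\Lambda/(3\ln(1/\alpha))>0$. On this compact interval, $d\,\Phi_*(d)\ge1+c_0$ for some $c_0>0$. Now (10) gives the lower bound $\Lambda(1+c_0)^f$.

*The order as $\mu\to2$.* Put $\chi=2-\mu$ and $\xi=1/2$, and take $\varepsilon\le\chi$. Every rotation of $\mathbb R^3$ is a product of rotations about two given distinct axes, with the number of factors bounded in terms of their angle [10]. Apply this in $\Pi+\mathbb R\mathbf e$ to the axes $\mathbf e$ and $(\mathbf I-2\mathbf a\mathbf a^T)\mathbf e$. Any unit vector $\mathbf p$ of that space is then carried to any other, $\mathbf p'$, by boundedly many rotations of $\Pi$ and reflections $\mathbf I-2\mathbf a\mathbf a^T$.

Along this trajectory, an element of $\mathcal S(F)$ imitates each rotation within $2\varepsilon$, and $\mathbf I-\mu\mathbf a\mathbf a^T$ imitates each reflection within $\chi$. Hence, with $C=C(d)\ge1$,

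$$\|\mathbf M\mathbf p-\mathbf p'\|\le C\chi\quad\text{for some }\mathbf M\in\mathcal S(F').\tag{13}$$

Take $\mathbf p=\mathbf e$ and $\mathbf p'=\sqrt\chi\,\mathbf r+\sqrt{1-\chi}\,\mathbf e$. By (11),

$$H\ge\mathbf e^T\mathbf M^T(\mathbf w+H\mathbf e)\ge\tfrac12\sqrt\chi\,\rho+(1-\chi)H-C\chi(2\rho+H).$$

For $\sqrt\chi\le1/(16C)$, this gives $H\ge h:=\rho/(8C\sqrt\chi)\ge2\rho$. By (13), the state $\mathbf w+h\mathbf e$ can be moved to within $\rho/2+C\chi\rho_+\le\rho_+/2$ of $\rho_+\mathbf r$. So $1/(8C\sqrt\chi)$ is $\frac12$-admissible for $d$.

Let $\mathbf G_0$ be the Gram matrix of $\mathbf f_1$ and $s\mathbf f_{J-1}+d\mathbf f_J$, $2\le J\le K$, where the $\mathbf f_J$ are orthonormal. Its spectrum lies in $[1-2s,1+2s]\subset(\alpha,\beta)$ for a fixed small $s$. Letting $K\to\infty$ in (10) proves the bound for $\mu$ near 2. Decreasing $c$ covers the remaining $\mu$. ∎

## V. Consequences for Applications

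Every run of (1) satisfies $\|\mathbf A(k)\|\le1$, and every product over a sliding window has norm at most 1. Thus all the examples above pass the tests [1, (25), (26)].

They can also pass a strict window test. Work in $\operatorname{span}F$ and take a finite stream that almost attains the gain. Append sweeps until the matrix product has norm at most a prescribed $q\in(0,1)$, and repeat periodically. Every window of two periods then has norm at most $q$. A gain bound $C_n/(1-q)$ that is independent of the window length must therefore have $C_n\ge\Lambda^{n-o(n)}$.

Lowering the learning rate does not lower the base. Theorem 2 holds for any schedule $\mu(k)\in(0,1]$ with $\sum_k\mu(k)=\infty$, because repeating one sample long enough imitates a step of rate 1. To exclude overflow of the exact iterates for all orders and all feature sets in the class, a weight register needs $n\log_2\Lambda+o(n)$ integer bits, and this many suffice. Batch least squares needs only $O(\log n)$.

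These statements are asymptotic in $n$ and concern unlimited running time. For $\mu\le1$ and $\mathbf w(0)=\mathbf 0$, equation (1) gives $\|\mathbf w(k)\|^2\le k$, so the extremal streams are at least exponentially long.

## VI. Conclusions

For $0<\mu\le1$, the best BIBS bound obtainable from spectral bounds on the features has exactly the exponential rate (2). Every learning rate above 1 raises the base. For $1<\mu<2$, its order in $2-\mu$ is determined here, but its exact value remains open.

## Appendix

All moves below are contractions, so their errors add.

***Proof of Lemma 1:*** The proof uses the familiar principle that many short projections turn a vector with little loss; see, e.g., [11]. Put $T=\lceil1/(d^2\sqrt\varepsilon)\rceil$ and $\tau=h/(dT)$. For $0\le j\le T$, put

$$h_j=(1-j/T)h,\qquad\rho_j^2=\rho_+^2-h_j^2-j\tau^2.$$

Since $Td^2\ge1$, one has $h^2-h_j^2\ge jh^2/T\ge j\tau^2$, so $\rho_j\ge\rho$. Also $|\tau-dh_j|\le d|h|\le s\rho_j$. Hence some $\mathbf p_j\in\Pi$ of norm $\rho_j$ satisfies $\mathbf a^T(\mathbf p_j+h_j\mathbf e)=\tau$. For $j<T$,

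$$\mathbf Q(\mathbf p_j+h_j\mathbf e)=(\mathbf p_j-\tau s\mathbf u)+h_{j+1}\mathbf e.$$

The squared norm drops by $\tau^2$, so $\|\mathbf p_j-\tau s\mathbf u\|=\rho_{j+1}$.

In round $j=0,\dots,T-1$, move $\rho_j\mathbf r$ to $\mathbf p_j$, apply $\mathbf Q$, and move $\mathbf p_j-\tau s\mathbf u$ to $\rho_{j+1}\mathbf r$. These $2T$ moves lie in $\mathcal S(F)$ and fix $\mathbf e$. Their total error is at most $2T\varepsilon\rho_+\le4\sqrt\varepsilon\rho_+/d^2$. Finally, $\rho_+-\rho_T\le T\tau^2/\rho_+\le\sqrt\varepsilon\rho_+$. ∎

The first linked plane comes from the unboundedness of triangular truncation, which Oswald [12] used to exhibit slow cyclic Gauss–Seidel convergence.

***Lemma 3:*** Let $0<\delta\le1/2$ and $\varepsilon>0$. There is a square matrix $\mathbf W$ with $\|\mathbf W-\mathbf I\|\le\delta$, whose set $E$ of columns consists of unit vectors, and a plane identified isometrically with $\mathbb C$, with the following property. For every $|\zeta|=1$, some $\mathbf M\in\mathcal S(E)$ satisfies $\|\mathbf M\mathbf v-\zeta\mathbf v\|\le\varepsilon\|\mathbf v\|$ on that plane. □

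***Proof:*** Let $\mathbf L$ be the $N\times N$ strictly lower triangular Toeplitz matrix whose $l$th subdiagonal is $\delta\sin(l\pi/2)/(4l)$ for $l\le p$, and zero otherwise. The symbol of $\mathbf L+\mathbf L^T$ is

$$\frac\delta4\sum_{l\le p}\frac{\sin l(\pi/2+\omega)+\sin l(\pi/2-\omega)}l.$$

The classical bound $|\sum_{l\le p}\sin(lx)/l|\le2$ gives $\|\mathbf L+\mathbf L^T\|\le\delta$. Put $\mathbf W=(\mathbf I+\mathbf L+\mathbf L^T)^{1/2}$. By forward substitution, one sweep of projections through its columns is

$$\mathbf M_0=\mathbf I-\mathbf W(\mathbf I+\mathbf L)^{-1}\mathbf W\in\mathcal S(E).$$

Let $\mathbf z=N^{-1/2}(i,i^2,\dots,i^N)^T$ and $B=\frac\delta4\sum_{l\le p,\ l\text{ odd}}1/l$. For fixed $p$ and $N\to\infty$,

$$\mathbf L\mathbf z=-iB\mathbf z+o(1),\qquad\mathbf L^T\mathbf z=iB\mathbf z+o(1),$$

and consequently $\mathbf W^{\pm1}\mathbf z=\mathbf z+o(1)$. The identity $(\mathbf I-\mathbf M_0)\mathbf W^{-1}(\mathbf I+\mathbf L)=\mathbf W$ now yields

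$$\mathbf M_0\mathbf z=\lambda\mathbf z+o(1),\qquad\lambda=\frac{-iB}{1-iB}=e^{-i\theta}\cos\theta,\qquad\theta=\arctan(1/B).$$

For $0\le j\le2\pi/\theta$, one has $|\lambda|^j\ge1-\pi\theta$. Every unimodular $\zeta$ is therefore within $(\pi+1)\theta$ of one of these powers $\lambda^j$. Since $B\to\infty$ with $p$, choose $p$ so that $(\pi+1)\theta\le\varepsilon/2$.

For even $N$, the map $v\mapsto\sqrt2\operatorname{Re}(v\mathbf z)$ embeds $\mathbb C$ isometrically in $\mathbb R^N$. For large even $N$, the finitely many powers $\mathbf M_0^j$ have the required property. ∎

***Proof of Lemma 2:*** Assume $\varepsilon\le1$. Let $\mathbf f_1,\dots,\mathbf f_K$ be the standard basis of $\mathbb R^K$. Realize $\mathbf G_0$ by the unit vectors

$$\boldsymbol\ell_1=\mathbf f_1,\qquad\boldsymbol\ell_J=s_J\mathbf b_J+d_J\mathbf f_J\quad(J\ge2),$$

where $s_J>0$ and $\mathbf b_J$ is a unit vector in $\operatorname{span}(\mathbf f_1,\dots,\mathbf f_{J-1})$. Fix $0<\delta\le1/2$ so that the singular values of $[\boldsymbol\ell_1\cdots\boldsymbol\ell_K]$, and hence also 1, lie in $[\sqrt\alpha+3\delta,\sqrt\beta-3\delta]$.

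*The features.* They form blocks $0,\dots,K$. The parameters $\varepsilon_0$, $D$ and $q_1,\dots,q_{K-1}$ are chosen below.

Block 0 consists of $D$ mutually orthogonal copies of the set in Lemma 3, with accuracy $\varepsilon_0^2/2$. Its span $X_0$ contains $\mathbb C^D$. By (7), every vector of $\mathbb C^D$ whose coordinates all have modulus $D^{-1/2}$ can be $\varepsilon_0$-linked to any other such vector. Let $\mathbf u_1,\dots,\mathbf u_D$ be the orthonormal Fourier basis, and put $\mathbf r=\mathbf u_1$. Then each plane $\mathbb C\mathbf u_t$ is $\varepsilon_0$-linked by block 0.

The other blocks lie in $X_0\oplus(\mathbb R^K\otimes\mathbb R^m)$, where $\mathbb R^m=\mathbb R^{q_1}\otimes\cdots\otimes\mathbb R^{q_{K-1}}$. Each $q_I$ is the order of a Hadamard matrix, and $D$ divides $q_1$. Let $\mathcal B_J$ be the product basis that uses the normalized Hadamard basis in the factors $I<J$ and the standard basis in the others.

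Split the standard basis $\mathcal B_1$ into $D$ equal groups, and put $\gamma=\delta\sqrt{D/m}$. Define

$$\begin{aligned}\text{block }1:&\quad\sqrt{1-\gamma^2}\,\mathbf f_1\otimes\mathbf z+\gamma\mathbf u_t,&&\mathbf z\in\mathcal B_1\text{ in group }t,\\ \text{block }J\ge2:&\quad\boldsymbol\ell_J\otimes\mathbf z,&&\mathbf z\in\mathcal B_J.\end{aligned}\tag{14}$$

The union $F_J$ of blocks $0,\dots,J$ spans $X_0\oplus(\operatorname{span}(\mathbf f_1,\dots,\mathbf f_J)\otimes\mathbb R^m)$.

*The spectrum.* If $\mathbf W$ is replaced by $\mathbf I$ and $\gamma$ by 0, the singular values of the feature matrix become 1 and those of $[\boldsymbol\ell_1\cdots\boldsymbol\ell_K]$. This replacement changes the matrix by at most $\delta+\gamma^2+\gamma\sqrt{m/D}\le3\delta$ in norm. Hence the Gram spectrum lies in $[\alpha,\beta]$.

*The links.* For $1\le J\le K-1$, consider the following statement.

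**(C$_J$)** Every unit vector $\mathbf v=c\mathbf r+\mathbf b\otimes\mathbf z$, with $c\in\mathbb R$, $\mathbf b\in\operatorname{span}(\mathbf f_1,\dots,\mathbf f_J)$ and $\mathbf z\in\mathcal B_{J+1}\cup\dots\cup\mathcal B_K$, is $\varepsilon_J$-linked by $F_J$.

The statements are proved upward in $J$, while the parameters are chosen downward from $\varepsilon_{K-1}=\varepsilon$. Given $\varepsilon_J$, put $\eta=\varepsilon_J^2/10$ and require $\varepsilon_{J-1}\le\eta$.

Separate the last component by writing $\mathbf v=\mathbf v'+c'\mathbf f_J\otimes\mathbf z$. At an error of at most $3\eta$, one may replace $\mathbf v$ by a unit vector of the same form with $\rho=\|\mathbf v'\|\ge\eta$. An element of $\mathcal S(F_{J-1})$ moves $\mathbf v'$ to $\rho\mathbf r$ within $\eta$. This uses (C$_{J-1}$) if $J\ge2$, and $\mathbf v'=\pm\rho\mathbf r$ if $J=1$.

Next, $c'\mathbf f_J\otimes\mathbf z$ is split below into $P$ orthogonal pieces $h\mathbf e$. Each piece satisfies the hypotheses of Lemma 1 with $F=F_{J-1}$ and $|h|\le\eta s/d$, for a projection $\mathbf Q\in\mathcal S(F_J)$ that fixes the other pieces. Applying Lemma 1 to the pieces in turn raises the coefficient of $\mathbf r$ from $\rho$ to 1, with error at most

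$$5P\sqrt{\varepsilon_{J-1}}\,/\min d^2.\tag{15}$$

If (15) is at most $\eta$, the total error is at most $5\eta=\varepsilon_J^2/2$, and (7) proves (C$_J$).

*Case $J\ge2$.* Here $\mathbf z=P^{-1/2}\sum_{t=1}^P\pm\mathbf z_t$ for distinct $\mathbf z_t\in\mathcal B_J$, where $q_J\le P\le q_J\cdots q_{K-1}$. For the $t$th piece, take

$$\mathbf e=\mathbf f_J\otimes\mathbf z_t,\quad\mathbf u=\mathbf b_J\otimes\mathbf z_t,\quad\mathbf a=\boldsymbol\ell_J\otimes\mathbf z_t,\quad\mathbf Q=\mathbf I-\mathbf a\mathbf a^T.$$

The plane $\operatorname{span}(\mathbf r,\mathbf u)$ is $\varepsilon_{J-1}$-linked by (C$_{J-1}$). Choose $q_J$ to be a power of 2 with $q_J^{-1/2}\le\eta s_J/d_J$. Then choose $\varepsilon_{J-1}$ to make (15) at most $\eta$.

*Case $J=1$.* The nonzero coordinates of $\mathbf z$ have a common modulus, which is at most $\sqrt{\bar q/m}$. Here $\bar q=q_2\cdots q_{K-1}$ is already fixed, with $\bar q=1$ if $K=2$. Split the support by group and sign into $P\le2D$ nonempty sets $X\subseteq\mathcal B_1$. For $X$ in group $t$, put $\mathbf e=|X|^{-1/2}\sum_{\mathbf x\in X}\mathbf f_1\otimes\mathbf x$.

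The features indexed by $X$ span the orthogonal sum of two spaces: the zero-sum combinations of the $\mathbf f_1\otimes\mathbf x$, $\mathbf x\in X$, and the line through

$$\sqrt{1-\gamma^2}\,\mathbf e+\gamma\sqrt{|X|}\,\mathbf u_t.$$

Let $\mathbf a$ be the normalization of this vector. The projection (P1) for these features fixes the other pieces and acts on $\mathbb C\mathbf u_t+\mathbb R\mathbf e$ as $\mathbf I-\mathbf a\mathbf a^T$. Moreover,

$$d^2\ge\tfrac12,\qquad s/d\ge\delta\sqrt{D|X|/m},\qquad|h|\le\sqrt{\bar q|X|/m}.$$

Choose $D$ to be a power of 2 with $D\ge\bar q/(\eta\delta)^2$. Then choose $\varepsilon_0$ with $20D\sqrt{\varepsilon_0}\le\eta$.

*The chain.* Start from $F_1$ and add the features of blocks $2,\dots,K$ one at a time. The vector $\mathbf f_J\otimes\mathbf z$ is orthogonal to all features preceding $\boldsymbol\ell_J\otimes\mathbf z$. By (C$_{J-1}$), each addition is an $\varepsilon$-extension with pivot $d_J$.

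None of the choices above, including $\dim X_0$, depends on $q_1$. Take the largest $q_1=D\,2^i12^j$, with integers $i,j\ge0$, for which $\dim X_0+Km\le n$. These numbers are Hadamard orders. Their consecutive ratios tend to 1 because $\log12/\log2$ is irrational, so $m=(1-o(1))n/K$. Complete the set to $n$ features by adding orthonormal vectors orthogonal to $F_K$. ∎

## References

[1] I. Bukovsky, G. Dohnal, P. M. Benes, K. Ichiji, and N. Homma, "A letter on convergence of in-parameter-linear nonlinear neural architectures with gradient learnings," arXiv, Nov. 2021.

[2] R. Aharoni, P. Duchet, and B. Wajnryb, "Successive projections on hyperplanes," *J. Math. Anal. Appl.*, vol. 103, 1984.

[3] R. Meshulam, "On products of projections," *Discrete Math.*, vol. 154, 1996.

[4] C. S. Güntürk and N. T. Thao, "Unrestricted iterations of relaxed projections in Hilbert space: Regularity, absolute convergence, and statistics of displacements," arXiv:1901.07516.

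[5] H. H. Bauschke and T. T. Tung, "Extending Meshulam's result on the boundedness of orbits of relaxed projections onto affine subspaces from finite to infinite-dimensional Hilbert spaces," arXiv:2602.00544.

[6] "What does straight-through SGD converge to? Rounded activations and quantized weights," arXiv:2612.41547.

[7] D. Needell, "Randomized Kaczmarz solver for noisy linear systems," *BIT*, vol. 50, 2010.

[8] P. Krejčí, "Evolution variational inequalities and multidimensional hysteresis operators," in *Nonlinear Differential Equations*, Chapman & Hall/CRC, 1999.

[9] A. Horn, "Doubly stochastic matrices and the diagonal of a rotation matrix," *Amer. J. Math.*, vol. 76, 1954.

[10] F. Lowenthal, "Uniform finite generation of the rotation group," *Rocky Mountain J. Math.*, vol. 1, 1971.

[11] E. Kopecká and A. Paszkiewicz, "Strange products of projections," *Israel J. Math.*, vol. 219, 2017.

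[12] P. Oswald, "On the convergence rate of SOR: A worst case estimate," *Computing*, vol. 52, 1994.
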